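# Sharp iteration bounds for gradient-norm minimization on the explored subspace in strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic, each iterate of the delayed weighted gradient method (DWGM) has the smallest gradient norm on the subspace explored so far. We determine how fast this rule converges on nonquadratic functions, counting iterations and treating the subspace minimizations as exact and free. Consider twice continuously differentiable, strongly convex functions with condition number $\kappa$ whose Hessian stays within relative distance $\delta\le1$ of a fixed matrix. The worst-case number of iterations, over all dimensions, needed to reduce the gradient norm by a factor $\varepsilon$ has exact order $(\sqrt\kappa+\delta^2\kappa)\log(1/\varepsilon)$. Acceleration therefore survives if and only if $\delta=O(\kappa^{-1/4})$. For fixed $\delta>0$ the order is that of the gradient method, despite unlimited memory. We then drop the restriction on $\delta$ and let the gradient norm exceed its subspace minimum by a factor $\sqrt{1+\theta^2}$. The best possible order becomes $\min\{\kappa,\sqrt\kappa+(\kappa/\theta)^{2/3}\}\log(1/\varepsilon)$, and an explicit algorithm that uses the Hessian bounds attains it.

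*MSC:* 65K05, 90C25, 90C60

*Keywords:* Gradient methods; Minimal residual methods; Strongly convex functions; Worst-case complexity

## 1. Introduction

We begin with the quadratic $f(x)=\frac12x^\top Ax-b^\top x$, where $A$ is symmetric positive definite (SPD) with condition number $\kappa$. Write $g_k=\nabla f(x_k)$. The delayed weighted gradient method of Oviedo [1] starts from $x_{-1}=x_0$ and sets

$$z_k=x_k-\alpha_kg_k,\qquad x_{k+1}=x_{k-1}+\beta_k(z_k-x_{k-1}),$$

where each scalar minimizes the gradient norm along its line. Andreani and Raydan [2] proved that these two line searches solve a much larger problem:

$$x_{k+1}\in\arg\min\{\|\nabla f(x)\| : x\in x_0+V_k\},\qquad V_k=\operatorname{span}\{g_0,\dots,g_k\}.\tag{1.1}$$

Thus DWGM generates the minimal residual iterates [4]. It reduces $\|g_k\|$ by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, and it stops within $p$ iterations if $A$ has $p$ distinct eigenvalues.

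Andreani, Oviedo, Raydan and Secchin [3] took property (1.1) as the reason to carry DWGM over to strongly convex functions. They proved q-linear convergence of their extension and found it competitive with conjugate gradient codes. Their analysis gives no accelerated rate. It also leaves open whether (1.1) itself would give one if it could be enforced exactly on a nonquadratic function.

We answer this question through two pairs of matching bounds. Throughout, $\kappa\ge2$ and $0<\varepsilon\le1/2$, worst cases are taken over all dimensions, and implied constants are absolute.

First, suppose that $(1-\delta)A\preceq\nabla^2f\preceq(1+\delta)A$ for a fixed SPD matrix $A$ and some $\delta\in[0,1]$. The worst-case number of iterations of (1.1) is

$$\Theta\big((\sqrt\kappa+\delta^2\kappa)\log(1/\varepsilon)\big)\tag{1.2}$$

(Theorems 2.1 and 3.1). The term $\delta^2\kappa$ already occurs when $A$ has two distinct eigenvalues. On that example, minimizing $f$ instead of $\|\nabla f\|$ on the explored subspace takes only $O(\log(\kappa/\varepsilon))$ iterations.

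Second, consider all strongly convex $C^2$ functions with condition number $\kappa$. Allow $x_{k+1}$ to be any point of $x_0+V_k$ whose gradient norm is within a factor $\sqrt{1+\theta^2}$ of the minimum. The best method of this kind needs

$$\Theta\Big(\min\big\{\kappa,\ \sqrt\kappa+(\kappa/\theta)^{2/3}\big\}\log(1/\varepsilon)\Big)\tag{1.3}$$

iterations in the worst case (Theorems 2.2 and 3.2). For $\theta=0$ the minimum is read as $\kappa$. A fixed positive tolerance gives $\kappa^{2/3}$, and full acceleration requires $\theta=\Omega(\kappa^{1/4})$.

The closest earlier results concern function values. Minimizing $f$ on $x_0+V_k$ is accelerated on the whole smooth strongly convex class; see Nemirovsky and Yudin [5] and Drori and Taylor [6]. Kuruzov, Dorofeev and Gasnikov [7] recently showed that such methods can lose acceleration when their memory is restricted. The loss in (1.2) occurs with full memory and comes from the merit function.

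For residuals, it is classical that a monotonicity test can force short Newton steps on ill-conditioned problems [8]. Nonlinear GMRES minimizes a linearized residual, and its convergence is studied in [9,10]. Accelerated methods for the gradient norm, with no requirement like (1.1), are given in [11,12], and limits for nonadaptive methods in [13]. An exponent $2/3$ also appears in a bound for function values under generalized smoothness [14]. To our knowledge, neither (1.2) nor (1.3) has appeared before.

Section 2 contains the upper bounds and the algorithm that attains (1.3). Section 3 constructs the examples that prove sharpness. Section 4 lists the questions that remain.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\langle u,v\rangle_A=u^\top Av$, and $\|v\|_A^2=v^\top Av$. We write $H_k=\nabla^2f(x_k)$, and $x^*$ is the minimizer of $f$. Logarithms are natural.

## 2. Extension of the minimal gradient property to strongly convex functions

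Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. We use the following hypotheses.

**H1** $\sigma I\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $\sigma>0$ and $\kappa=M/\sigma$.

**H2** There is an SPD matrix $A$ such that $(1-\delta)A\preceq\nabla^2f(x)\preceq(1+\delta)A$ for all $x$.

Hypothesis H2 is a form of Hessian stability [15]. For $\delta=0$ it says that $f$ is quadratic. For $\delta=1$ it follows from H1, with $A=MI$.

Under H1 the function $\|\nabla f\|$ is coercive, so the minimum

$$m_k=\min\{\|\nabla f(x)\|:x\in x_0+V_k\}$$

is attained. Given $\theta\ge0$, we call a sequence **$\theta$-minimal** if

$$x_{k+1}\in x_0+V_k\quad\text{and}\quad\|g_{k+1}\|^2\le(1+\theta^2)\,m_k^2\qquad\text{for all }k.\tag{2.1}$$

A **minimal** sequence is a $0$-minimal one, that is, a sequence satisfying (1.1).

These notions do not change when $f$ is multiplied by a positive constant. In this section we therefore take $M=1$ and $\sigma=1/\kappa$.

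We will use two facts about gradient steps. Let $0\preceq\nabla^2\phi\preceq I$ and $q=\nabla\phi(y)$. Then $\nabla\phi(y-q)=(I-\bar H)q$, where $\bar H$ is an average of Hessians. Since $\bar H^2\preceq\bar H$, this identity and the descent lemma give

$$\|\nabla\phi(y-q)\|^2\le\|q\|^2-q^\top\bar Hq,\qquad\phi(y-q)\le\phi(y)-\tfrac12\|q\|^2.\tag{2.2}$$

Because $x_k-g_k\in x_0+V_k$, the same identity shows that every minimal sequence satisfies

$$\|g_{k+1}\|\le(1-1/\kappa)\|g_k\|.\tag{2.3}$$

### 2.1. Convergence analysis of minimal sequences

The following proof adapts Nemirovski's argument for function values, which sums orthogonal gradients (see [5,16]). Here the gradients are only approximately orthogonal, and the relevant inner product is that of $A$.

**Theorem 2.1.** *Assume H1 and H2 with $\delta\in[0,1]$, and let $\{x_k\}$ be a minimal sequence. Then*

$$\|g_{p+N}\|\le\tfrac12\|g_p\|\qquad\text{for all }p\ge0\text{ and }N\ge16\sqrt\kappa+1600\,\delta^2\kappa.$$

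**Proof.** If $\delta>1/2$, then $N\ge\kappa$ and (2.3) gives the claim. Let $\delta\le1/2$. By H2, every Hessian or average of Hessians $H$ satisfies

$$|u^\top(H-A)v|\le\delta\|u\|_A\|v\|_A\qquad\text{for all }u,v.\tag{2.4}$$

Put $G=\|g_p\|$ and $w_k=\|g_k\|_A$, and suppose that $\|g_{p+N}\|>G/2$. By (2.3), $G/2<\|g_k\|\le G$ for $p\le k\le p+N$. All sums below run over $p<k\le p+N$.

By (2.2) and H2, $\|g_{k+1}\|^2\le\|g_k\|^2-\frac12w_k^2$. Hence

$$\sum w_k^2\le2G^2,\qquad\sum w_k\le\sqrt{2N}\,G.\tag{2.5}$$

The first-order condition for (1.1) is $v^\top H_kg_k=0$ for all $v\in V_{k-1}$. With (2.4) it gives

$$|\langle v,g_k\rangle_A|\le\delta w_k\|v\|_A\qquad\text{for all }v\in V_{k-1}.\tag{2.6}$$

Let $S_k=g_{p+1}+\dots+g_k$, with $S_p=0$. Taking $v=S_{k-1}$ in (2.6) yields

$$\|S_k\|_A^2\le\|S_{k-1}\|_A^2+2\delta w_k\|S_{k-1}\|_A+w_k^2.$$

So $Y=\max_{p\le k\le p+N}\|S_k\|_A$ satisfies $Y^2\le2\delta Y\sum w_k+\sum w_k^2$. By (2.5),

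$$Y\le\sqrt2\,G\,(1+2\delta\sqrt N).\tag{2.7}$$

Next, write $g_k=\bar H_k(x_k-x^*)$ with $\bar H_k$ an average of Hessians. For $k\ge p$,

$$\|x_k-x^*\|_A^2\le2g_k^\top\bar H_k^{-1}g_k\le2\kappa G^2=:R^2.$$

For $k>p$ we apply (2.4), and then (2.6) with $v=x_k-x_p$, whose $A$-norm is at most $2R$:

$$\|g_k\|^2=g_k^\top\bar H_k(x_k-x^*)\le\langle g_k,x_k-x^*\rangle_A+\delta Rw_k\le\langle g_k,x_p-x^*\rangle_A+3\delta Rw_k.$$

Summing, and using (2.5) and (2.7), we obtain

$$\tfrac14NG^2<R\Big(Y+3\delta\sum w_k\Big)\le2\sqrt\kappa\,G^2(1+5\delta\sqrt N).$$

Therefore $N<8\sqrt\kappa+40\delta\sqrt{\kappa N}\le8\sqrt\kappa+N/2+800\,\delta^2\kappa$. This contradicts the assumption on $N$. □

**Remark 2.1.** The proof uses only the gradient step and the two instances $v=S_{k-1}$ and $v=x_k-x_p$ of (2.6). Consider the method that minimizes $\|\nabla f\|$ on

$$x_k+\operatorname{span}\{g_k,\ x_k-x_{k-1},\ x_k-x_p,\ S_k\}$$

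and resets $p$ to $k$ whenever $\|g_k\|\le\frac12\|g_p\|$. The number of iterations between its resets obeys the same bound. It needs none of $\sigma$, $M$, $\delta$, $A$. On quadratics it coincides with DWGM, because its search space lies in $x_0+V_k$ and contains the DWGM iterate.

### 2.2. A tolerant scheme

We now assume only H1. If $\theta<\kappa^{-1/2}$, the minimum in (1.3) equals $\kappa$, and minimal sequences attain this order by (2.3). So let $\theta\ge\kappa^{-1/2}$ and put

$$\Delta=\tfrac12\min\{1,(\theta^4/\kappa)^{1/3}\}.$$

This choice satisfies

$$\Delta\le\theta^2/2,\qquad\kappa\Delta\ge1/2,\qquad\kappa\Delta^2/\theta^2\le\sqrt{\kappa\Delta/8}.\tag{2.8}$$

The method works in stages. A stage starts at an iterate $\bar x$ with gradient $\bar g\ne0$ and looks for a point whose gradient is close to $(1-\Delta)\bar g$. An error parallel to $\bar g$ changes the gradient norm to first order, while an orthogonal error changes it only to second order. We weight the two accordingly.

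Set $G=\|\bar g\|$, $u=\bar g/G$, $\lambda=1/\Delta-1$ and $B=(I+\lambda uu^\top)^{1/2}$. Define

$$P(x)=f(x)-(1-\Delta)\bar g^\top x,\qquad\phi(y)=\min_{t\in\mathbb R}\Big\{P(\bar x+By-tu)+\frac{t^2}{2\lambda}\Big\}.\tag{2.9}$$

Let $X(y)$ be the point $\bar x+By-tu$ at the minimizing $t$. It is found by one exact line search along $\bar g$.

Algorithm 1 makes $\|\nabla\phi\|$ small while keeping it below a ceiling $\gamma$. Its potential function, which involves the last iterate, follows the analyses in [11,12]. The additional feature is that the momentum can be shortened at any iteration.

**Algorithm 1** Gradient reduction under a ceiling.

**Require:** $\phi$, $p_0$, and positive $\gamma,\zeta,D$ with $\gamma\ge\|\nabla\phi(p_0)\|$ and $D\ge\max\{\zeta^2,\phi(p_0)-\inf\phi\}$; $d_0=0$, $a_0=1$, $K_0=24D/\zeta^2$.

1. **for** $j=0,1,\dots$ **do**
2. $\quad c_j=K_j/a_j^2$, $\ \bar\beta_j=\sqrt{a_j/(8K_0)}$, $\ y(\beta)=p_j+\dfrac{2\beta c_j}{1+2\beta}\,d_j$
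3. $\quad$ **if** $\|\nabla\phi(y(\bar\beta_j))\|\le\gamma$ **then** $\beta_j=\bar\beta_j$ (full step)
4. $\quad$ **else** find $\beta_j\in[0,\bar\beta_j]$ with $\gamma/2\le\|\nabla\phi(y(\beta_j))\|\le\gamma$ (short step)
5. $\quad y_j=y(\beta_j)$, $\ q_j=\nabla\phi(y_j)$; **stop** if $\|q_j\|\le\zeta$
6. $\quad p_{j+1}=y_j-q_j$, $\ d_{j+1}=d_j-\beta_ja_jq_j$
7. $\quad a_{j+1}=(1+\beta_j)a_j$, $\ K_{j+1}=K_j-a_{j+1}$
8. **end for**

**Algorithm 2** A $\theta$-minimal method.

**Require:** $x_0$, $\kappa$, $\theta\ge\kappa^{-1/2}$; $k\leftarrow0$.

1. **while** $g_k\ne0$ **do** (one stage)
2. $\quad$ Build $\phi$ and $X$ from $\bar x=x_k$, and set $p_0=\lambda\Delta B^{-1}\bar g$
3. $\quad\gamma^2=\theta^2G^2/2$, $\ \zeta^2=\Delta G^2/2$, $\ D=\frac32\kappa\Delta^2G^2$
4. $\quad$ **for** each successive point $y_j$ of Algorithm 1 **do**
5. $\qquad$ **if** $m_k^2\le(1-\Delta/2)G^2$ **then** let $x_{k+1}$ attain $m_k$, set $k\leftarrow k+1$, and end the stage
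6. $\qquad$ **else** set $x_{k+1}=X(y_j)$ and $k\leftarrow k+1$
7. $\quad$ **end for**
8. **end while**

Trial points of the line searches contribute only the scalars $\|\nabla f\|$ and $u^\top\nabla f$. They supply no new search directions.

### 2.3. Convergence analysis of Algorithms 1 and 2

**Lemma 2.1.** *Let $\phi$ be twice continuously differentiable with $0\preceq\nabla^2\phi\preceq I$. Then Algorithm 1 is well defined, $\|q_j\|\le\gamma$ for all $j$, and it stops after producing at most*

$$1+32D/\gamma^2+42\sqrt D/\zeta$$

*points $y_j$.*

**Proof.** If $\|\nabla\phi(p_j)\|\le\gamma$, then row 4 can be carried out by continuity, since $y(0)=p_j$. Thus $\|q_j\|\le\gamma$, and (2.2) gives $\|\nabla\phi(p_{j+1})\|\le\gamma$. The first two claims follow by induction.

For an arbitrary point $z$, define

$$U_j(z)=a_j(\phi(p_j)-\phi(z))+d_j^\top(p_j-z)+c_j\|d_j\|^2.$$

We claim that if iteration $j$ is completed and $K_j\ge0$, then

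$$U_{j+1}(z)\le U_j(z)-\tfrac18a_{j+1}\|q_j\|^2.\tag{2.10}$$

Drop the index $j$ and mark the index $j+1$ by a plus sign. Put $b=\beta a$, $\tilde c=c/(1+2\beta)$ and $\tau=c-\tilde c$. Then $y=p+\tau d$ and $a\tau=2\tilde cb$. Convexity and direct expansion give

$$\begin{aligned}
a^+(\phi(y)-\phi(z))&\le a(\phi(p)-\phi(z))+a\tau\,q^\top d+b\,q^\top(y-z),\\
(d^+)^\top(y-z)&=d^\top(p-z)+\tau\|d\|^2-b\,q^\top(y-z),\\
\tilde c\|d^+\|^2&=\tilde c\|d\|^2-2\tilde cb\,q^\top d+\tilde cb^2\|q\|^2.
\end{aligned}$$

Moreover, $\tilde cb^2\le K_j\beta^2\le K_0\bar\beta^2\le a^+/8$. Adding the three relations, we get

$$a^+(\phi(y)-\phi(z))+(d^+)^\top(y-z)+\tilde c\|d^+\|^2\le U_j(z)+\tfrac18a^+\|q\|^2.$$

By (2.2), replacing $y$ with $p^+=y-q$ adds to the left-hand side at most

$$-\tfrac12a^+\|q\|^2-q^\top d^+\le-\tfrac14a^+\|q\|^2+\|d^+\|^2/a^+.$$

Finally, $c^++1/a^+=c/(1+\beta)^2\le\tilde c$. This proves (2.10).

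We now show by induction that, after $j$ completed iterations,

$$\sum_{i<j}a_{i+1}\|q_i\|^2\le8D.\tag{2.11}$$

The case $j=0$ is trivial. Assume (2.11). Completed iterations have $\|q_i\|>\zeta$, so $\sum_{i<j}a_{i+1}\le K_0/3$. Hence $K_j\ge2K_0/3$ and $a_j\le K_0/3$, where for $j=0$ we use $K_0\ge24$. In particular $\bar\beta_j<1/4$.

If iteration $j$ is completed, it follows that $K_0\ge\dots\ge K_{j+1}\ge0$. Summing (2.10) at $z=p_{j+1}$ gives

$$0\le c_{j+1}\|d_{j+1}\|^2=U_{j+1}(z)\le\phi(p_0)-\phi(z)-\tfrac18\sum_{i\le j}a_{i+1}\|q_i\|^2.$$

This proves (2.11) for $j+1$.

Since $a_i\ge1$, inequality (2.11) allows at most $32D/\gamma^2$ completed short steps. For $0\le\beta\le1/4$ we have $1-(1+\beta)^{-1/2}\ge\beta/3$. A completed full step therefore satisfies

$$a_j^{-1/2}-a_{j+1}^{-1/2}\ge\frac1{3\sqrt{8K_0}}.$$

The sequence $a_j^{-1/2}$ is positive, nonincreasing and starts at $1$. So there are at most $3\sqrt{8K_0}\le42\sqrt D/\zeta$ completed full steps. One more point is produced in the iteration that stops. □

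**Lemma 2.2.** *Assume H1, and let $\phi$ be given by (2.9). Then:*

*(i) $\phi$ is twice continuously differentiable, $\nabla\phi(y)=B\nabla P(X(y))$, and $0\preceq\nabla^2\phi\preceq I$;*

*(ii) $\|\nabla f(X(y))\|^2\le(1-\Delta)G^2+\|\nabla\phi(y)\|^2$ for all $y$;*

*(iii) the point $p_0=\lambda\Delta B^{-1}\bar g$ satisfies $\|\nabla\phi(p_0)\|^2=\Delta G^2$ and $\phi(p_0)-\inf\phi\le\frac32\kappa\Delta^2G^2$.*

**Proof.** The minimizing $t$ in (2.9) is characterized by $t=\lambda u^\top\nabla P(X)$. By the implicit function theorem it is a $C^1$ function of $y$. The formula for $\nabla\phi$ follows, and shows that $\phi$ is $C^2$. Differentiating

$$By=X-\bar x+\lambda uu^\top\nabla P(X)$$

gives, with $H=\nabla^2f(X(y))$,

$$\nabla^2\phi(y)=B(H^{-1}+\lambda uu^\top)^{-1}B.$$

Since $H^{-1}+\lambda uu^\top\succeq I+\lambda uu^\top=B^2$, item (i) holds.

Write $\nabla\phi(y)=\alpha u+v$ with $v\perp u$. As $Bu=\Delta^{-1/2}u$ and $Bv=v$,

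$$\nabla f(X(y))=\big((1-\Delta)G+\sqrt\Delta\,\alpha\big)u+v.$$

By the Cauchy–Schwarz inequality, the squared coefficient of $u$ is at most $(1-\Delta)G^2+\alpha^2$. This proves (ii).

At $y=p_0$ the value $t=\lambda\Delta G$ satisfies the optimality condition, with $X(p_0)=\bar x$. Thus $\nabla\phi(p_0)=\sqrt\Delta\,\bar g$ and $\phi(p_0)=P(\bar x)+\lambda\Delta^2G^2/2$. Strong convexity gives

$$\inf\phi\ge\min P\ge P(\bar x)-\kappa\Delta^2G^2/2.$$

By (2.8), $\lambda\le1/\Delta\le2\kappa$, and (iii) follows. □

**Theorem 2.2.** *Assume H1 and $\theta\ge\kappa^{-1/2}$. Algorithm 2 generates a $\theta$-minimal sequence, and it reaches $\|g_k\|\le\varepsilon\|g_0\|$ for some*

$$k\le780\max\{\sqrt\kappa,(\kappa/\theta)^{2/3}\}\log(1/\varepsilon).$$

**Proof.** By (2.8) and Lemma 2.2, the data in rows 2–3 meet the requirements of Algorithm 1 and Lemma 2.1.

The matrix $B$ preserves every subspace containing $\bar g$. At the start of a stage, $p_0,d_0\in V_k$. If $p_j,d_j\in V_k$, then $y_j\in V_k$ and $X(y_j)\in x_0+V_k$. If this point becomes $x_{k+1}$, then

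$$q_j=B\big(g_{k+1}-(1-\Delta)\bar g\big)\in V_{k+1},$$

so $p_{j+1},d_{j+1}\in V_{k+1}$. This proves the first condition in (2.1).

The second condition is clear in row 5. In row 6, Lemma 2.2(ii) and $\|q_j\|\le\gamma$ give

$$\|g_{k+1}\|^2\le(1-\Delta+\theta^2/2)G^2\le(1+\theta^2)(1-\Delta/2)G^2<(1+\theta^2)m_k^2.$$

If Algorithm 1 reaches its last point $y_j$, then $\|q_j\|\le\zeta$. Lemma 2.2(ii) then gives

$$m_k^2\le\|\nabla f(X(y_j))\|^2\le(1-\Delta/2)G^2.$$

Every stage therefore ends in row 5, and it multiplies the squared gradient norm by at most $1-\Delta/2$. By Lemma 2.1 and (2.8), its number of iterations is at most

$$1+96\,\kappa\Delta^2/\theta^2+42\sqrt{3\kappa\Delta}\le110\sqrt{\kappa\Delta}.$$

At most $\lceil(4/\Delta)\log(1/\varepsilon)\rceil\le(5/\Delta)\log(1/\varepsilon)$ stages are needed. The result follows because $\sqrt{\kappa/\Delta}=\sqrt2\max\{\sqrt\kappa,(\kappa/\theta)^{2/3}\}$. □

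**Remark 2.2.** The number $m_k$ is needed only to enforce (2.1). Suppose that we always execute row 6, and end the stage at the first iterate with $\|g_{k+1}\|^2\le(1-\Delta/2)G^2$. This variant stores a fixed number of vectors, uses only one-dimensional searches, and obeys the same iteration bound. All earlier iterates have squared gradient norm above $(1-\Delta/2)G^2$, so the variant satisfies

$$\|g_{k+1}\|^2\le(1+\theta^2)\min_{i\le k}\|g_i\|^2.$$

## 3. Worst-case examples

The bounds in this section hold for every sequence of the stated kind, however it is computed.

We recall the classical bound for quadratics [4, Section 3.1]. For each $N$ there are a quadratic satisfying H1 and a point $x_0$ such that every sequence with $x_{k+1}\in x_0+V_k$ satisfies

$$\min_{k\le N}\|g_k\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\|g_0\|.$$

For $\kappa\ge2$, reducing the gradient norm by the factor $\varepsilon$ can therefore require at least

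$$\tfrac17\sqrt\kappa\log(1/\varepsilon)\tag{3.1}$$

iterations.

The other terms in (1.2) and (1.3) come from functions that reveal one direction at a time, as in the chain constructions of [17]. In our examples this restriction holds only at points with a small gradient.

**Lemma 3.1.** *Let $W_0\subset\dots\subset W_N$ be subspaces with $\dim W_j=j+1$ and $W_0=\operatorname{span}\{g_0\}$, and let $0<\rho<1$. Suppose that, for each $j<N$, every $x\in x_0+W_j$ with*

$$\|\nabla f(x)\|^2\le(1+\theta^2)\min_{x_0+W_j}\|\nabla f\|^2$$

*satisfies $\nabla f(x)\in W_{j+1}$ and $\|\nabla f(x)\|\ge\rho^{j+1}\|g_0\|$. Then every $\theta$-minimal sequence satisfies $\|g_k\|\ge\rho^k\|g_0\|$ for $k\le N$.*

**Proof.** We have $V_0=W_0$. Suppose that $V_k=W_j$ with $j\le k<N$. The hypothesis applies to $x_{k+1}$, so $\|g_{k+1}\|\ge\rho^{k+1}\|g_0\|$ and $W_j\subseteq V_{k+1}\subseteq W_{j+1}$. By dimension, $V_{k+1}$ equals $W_j$ or $W_{j+1}$. The claim follows by induction. □

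### 3.1. A perturbed quadratic with two eigenvalues

**Theorem 3.1.** *Let $\delta\in[0,1]$.*

*(i) Suppose that $\delta^2\kappa\ge6144$, and put $h=3072/(\delta^2\kappa)$. For every $N$ there are a $C^\infty$ function satisfying H1 and H2, with a matrix $A$ that has two distinct eigenvalues, and a point $x_0$, such that every minimal sequence satisfies*

$$\|g_k\|\ge(1-h)^k\|g_0\|\qquad\text{for }k\le N.$$

*(ii) For all $\kappa\ge2$ and $0<\varepsilon\le1/2$, there are a $C^\infty$ function satisfying H1 and H2 and a point $x_0$ for which every minimal sequence needs $\Omega((\sqrt\kappa+\delta^2\kappa)\log(1/\varepsilon))$ iterations to reach $\|g_k\|\le\varepsilon\|g_0\|$.*

**Proof.** For (i), set

$$\mu=3/\kappa,\quad\eta=\delta/16,\quad\omega=1-h,\quad n=N+\lceil1/h\rceil,\quad r_i=h\omega^i/\sqrt\mu.$$

Then $h=4\mu/\eta^2\le1/2$, and

$$\eta^2r_i^2=4h\omega^{2i}\ge2(\omega^{2i}-\omega^{2i+2}).\tag{3.2}$$

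Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\chi'|\le3$ and $|\chi''|\le5$. One is obtained by mollifying the symmetric piecewise quadratic step on $[0.05,0.95]$.

Write $x=(t,\xi_0,\dots,\xi_{n-1})$, $s=\mu t$ and $v_i=(\omega^i-s)/(h\omega^i)$. Define

$$f(x)=\frac\mu2t^2+\frac12\sum_{i=0}^{n-1}\xi_i^2+\eta\sum_{i=0}^{n-1}r_i^2\,\chi(v_i)\sin(\xi_i/r_i).\tag{3.3}$$

We first verify the hypotheses. The condition $0<v_i<1$ means $\omega^{i+1}<s<\omega^i$, so it holds for at most one index. In the variables $(\sqrt\mu\,t,\xi)$, the Hessian of the last term of (3.3) has the following entries:

- a first diagonal entry of modulus at most $5\eta$;
- other diagonal entries of modulus at most $\eta$;
- at most one symmetric pair of nonzero off-diagonal entries, of modulus at most $3\eta$.

Its norm is thus at most $8\eta=\delta/2$. With $A=\operatorname{diag}(\mu,1,\dots,1)$ we obtain

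$$(1-\delta/2)A\preceq\nabla^2f\preceq(1+\delta/2)A.$$

This gives H2, and also H1 with $\sigma=\mu/2$ and $M=3/2$, whose ratio is $\kappa$.

The partial derivatives are

$$\partial_tf=s-\eta h\sum_i\omega^i\chi'(v_i)\sin(\xi_i/r_i),\qquad\partial_{\xi_i}f=\xi_i+\eta r_i\chi(v_i)\cos(\xi_i/r_i).$$

Take $x_0=(1/\mu,0,\dots,0)$, so that $g_0=(1,0,\dots,0)$. Let $W_j=\{x:\xi_i=0\text{ for }i\ge j\}$, and note that $x_0+W_j=W_j$.

Fix $j<N$ and $x\in W_j$. If $s\le\omega^j$, then $\partial_tf=s$, because $\chi'(v_i)=0$ for $i<j$ and $\xi_i=0$ for $i\ge j$. Choosing $s=\omega^j$ and solving $\partial_{\xi_i}f=0$ for $i<j$ shows that

$$\min_{W_j}\|\nabla f\|\le\omega^j.$$

Suppose that $s\le\omega^{j+1}$. Let $l$ be the largest index in $\{j+1,\dots,n\}$ with $s\le\omega^l$. Then $\partial_{\xi_i}f=\eta r_i$ for $j\le i<l$, and (3.2) gives

$$\|\nabla f(x)\|^2\ge s^2+2(\omega^{2j}-\omega^{2l}).$$

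The right-hand side exceeds $\omega^{2j}$. For $l=n$ this holds because $\omega^{2(n-j)}\le e^{-2}<1/2$. For $l<n$ it holds because $s>\omega^{l+1}$ and $\omega^{2l}-\omega^{2l+2}\le\omega^{2j}-\omega^{2l}$.

Every minimizer $x$ of $\|\nabla f\|$ on $W_j$ therefore has $s>\omega^{j+1}$. At such a point $\chi(v_i)=0$ for $i>j$, so $\nabla f(x)\in W_{j+1}$.

It remains to bound the gradient from below. If $s\le\omega^j$, then $\partial_tf=s>\omega^{j+1}$. If $s>\omega^j$, the only possible nonzero term in the sum for $\partial_tf$ has $\omega^i<s/\omega\le2s$. Hence

$$\partial_tf\ge(1-6\eta h)s\ge\omega s>\omega^{j+1}.$$

Lemma 3.1 with $\theta=0$ and $\rho=\omega$ proves (i).

For (ii), note that $\log(1/\omega)\le2h$. When $\delta^2\kappa\ge6144$, item (i) with $N$ large forces at least $\delta^2\kappa\log(1/\varepsilon)/6144$ iterations. We take the worse of this example and the quadratic in (3.1). When $\delta^2\kappa<6144$, the bound (3.1) suffices. □

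**Remark 3.1.** The function (3.3) is easy if $x_{k+1}$ minimizes $f$ on $x_0+V_k$. In that case $g_k\perp g_0$ for $k\ge1$. Since $\nabla^2f\succeq A/2$,

$$f(x_k)-f(x^*)\le g_k^\top A^{-1}g_k=\|g_k\|^2.$$

A gradient step lowers $f$ by at least $\|g_k\|^2/3$, so the gap contracts by the factor $2/3$. Using $f(x_0)-f(x^*)\le\|g_0\|^2/\mu$ and $\|g_k\|^2\le3(f(x_k)-f(x^*))$, we get

$$\|g_k\|^2\le\kappa\,(2/3)^{k-1}\|g_0\|^2.$$

On one and the same problem, the two merit functions thus lead to $O(\log(\kappa/\varepsilon))$ and $\Omega(\delta^2\kappa\log(1/\varepsilon))$ iterations.

### 3.2. A separable function for every tolerance

**Theorem 3.2.** *Let $\theta\ge0$ and $h=\max\{6/\kappa,\ 2(\theta/\kappa)^{2/3}\}$.*

*(i) Suppose that $h\le1/2$. For every $N$ there are a separable $C^\infty$ function on $\mathbb R^{N+1}$ satisfying H1 and a point $x_0$ such that every $\theta$-minimal sequence satisfies*

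$$\|g_k\|\ge(1-h)^{3k/2}\|g_0\|\qquad\text{for }k\le N.$$

*(ii) For all $\kappa\ge2$ and $0<\varepsilon\le1/2$, there are a $C^\infty$ function satisfying H1 and a point $x_0$ for which every $\theta$-minimal sequence needs $\Omega(\min\{\kappa,\sqrt\kappa+(\kappa/\theta)^{2/3}\}\log(1/\varepsilon))$ iterations to reach $\|g_k\|\le\varepsilon\|g_0\|$.*

**Proof.** For (i), let $\omega=1-h$. Define $b_i=\sqrt{h\omega^i}$ for $0\le i<N$ and $b_N=\sqrt{\omega^N}$, so that $\sum_{i\ge j}b_i^2=\omega^j$. Put $r_i=\omega^ib_i$.

Let $\psi$ be a $C^\infty$ function that vanishes on $(-\infty,0]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ on $[1/\kappa,\infty)$. Then $\psi'(v)\ge v-1/\kappa$. For $x=(\xi_0,\dots,\xi_N)$, define

$$f(x)=\frac12\|x\|^2+(\kappa-1)\sum_{i=0}^{N-1}r_i^2\,\psi(1-\xi_i/r_i).\tag{3.4}$$

Hypothesis H1 holds with $\sigma=1$ and $M=\kappa$. Take $x_0=b$, so that $g_0=b$ and $\|g_0\|=1$. Let $W_j=\operatorname{span}\{b,e_0,\dots,e_{j-1}\}$, where the $e_i$ are the coordinate vectors. Again $x_0+W_j=W_j$.

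Fix $j<N$. A point $x\in W_j$ has arbitrary coordinates $\xi_0,\dots,\xi_{j-1}$, and $\xi_i=sb_i$ for $i\ge j$ with a common scalar $s$. For $i\ge j$,

$$\partial_if(x)=sb_i\qquad\text{whenever }s\ge\omega^i\text{ or }i=N.\tag{3.5}$$

Choosing $s=\omega^j$ and making the first $j$ partial derivatives vanish gives

$$\min_{W_j}\|\nabla f\|^2\le\omega^{3j}.$$

If $s\ge\omega^{j+1}$, then (3.5) applies to all $i>j$, and so

$$\nabla f(x)\in W_{j+1},\qquad\|\nabla f(x)\|^2\ge s^2\omega^{j+1}\ge\omega^{3(j+1)}.\tag{3.6}$$

Now let $s<\omega^{j+1}$, and write $s=\omega^j(1-v)$ with $v>h$. Since $\kappa v>6$,

$$-\partial_jf(x)=r_j\big[(\kappa-1)\psi'(v)-(1-v)\big]\ge r_j(\kappa v-2)\ge\tfrac23r_j\kappa v.$$

The coordinates $i>j$ contribute at least $\omega^{3j}(1-4v)$ to $\|\nabla f(x)\|^2$. This is trivial if $v\ge1$. Otherwise $s>0$. Let $l$ be the least index in $\{0,\dots,N\}$ with $\omega^l\le s$, or $l=N$ if there is none. Then $l>j$ and $\omega^l>\omega s$. By (3.5), the coordinates $i\ge l$ contribute

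$$s^2\omega^l\ge\omega s^3\ge\omega^{3j}(1-v)^4\ge\omega^{3j}(1-4v).$$

We add the two contributions and use $r_j^2=h\omega^{3j}$, $v>h$ and $h\kappa\ge6$:

$$\frac{\|\nabla f(x)\|^2}{\omega^{3j}}\ge1+v\Big(\frac49h\kappa^2v-4\Big)>1+\frac{h^3\kappa^2}3\ge1+\theta^2.\tag{3.7}$$

Thus every point admitted by Lemma 3.1 has $s\ge\omega^{j+1}$ and satisfies (3.6). Taking $\rho=\omega^{3/2}$ proves (i).

For (ii), observe that $\min\{\kappa,\sqrt\kappa+(\kappa/\theta)^{2/3}\}\le\sqrt\kappa+6/h$. If $h\le1/2$, item (i) with $N$ large forces at least $\log(1/\varepsilon)/(3h)$ iterations. We take the worse of this example and the quadratic in (3.1). If $h>1/2$, the bound (3.1) suffices. □

**Remark 3.2.** Second-order directions do not help on either example. Replace $V_k$ by the smallest subspace that contains $g_0,\dots,g_k$ and is invariant under $H_0,\dots,H_k$. This subspace contains the Newton directions at all the iterates so far.

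In both (3.3) and (3.4), $H_0$ preserves $W_0$, and the Hessian at an admitted point of $W_j$ preserves every $W_i$ with $i>j$. The induction in Lemma 3.1 is then unchanged. Hence part (i) of Theorems 3.1 and 3.2 remains valid.

**Remark 3.3.** The extended DWGM [3, Algorithm 1] need not generate a minimal sequence. It does satisfy $x_{k+1}\in x_0+V_k$ and $\|g_{k+1}\|\le\|g_k\|$.

For large $\kappa$, take (3.4) with $\theta=2$ and $N=\lfloor1/(4h)\rfloor$. Then $\omega^{3j}>1/4$ for $j\le N$. By (3.7), for $j<N$ every point of $W_j$ with $\|\nabla f\|\le1$ satisfies (3.6). By induction, $V_k\subseteq W_k$ and $\|g_k\|>\frac12\|g_0\|$ for $k\le N$. So that algorithm needs $\Omega(\kappa^{2/3})$ iterations to halve the gradient norm, for every choice of its parameters.

## 4. Conclusions and future work

We have determined, up to absolute constants, the worst-case iteration count of the rule that characterizes DWGM on quadratics. The rule keeps the order $\sqrt\kappa$ while the relative variation of the Hessian is $O(\kappa^{-1/4})$, and it degrades to the order $\kappa$ at any fixed positive variation. On the whole class defined by H1, relaxing the rule recovers speed at exactly the rate (1.3).

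Three questions remain. First, (1.2) treats $\theta=0$ and (1.3) treats $\delta=1$, and we do not know the joint dependence on both parameters. Second, our upper bounds count iterations with exact searches. A bound on all gradient evaluations would require an analysis of inexact ones. Third, the constants are not optimized and we have made no numerical tests. The limited-memory methods of Remarks 2.1 and 2.2 are the natural candidates for a comparison with [3].
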